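# Structural Data De-anonymization on Randomly Perturbed Sparse Graphs: A Universal Percolation Bound

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known sharp conditions for De-Anonymization (DA) of sparse graphs assume that essentially every edge is random. In this paper, the dataset is an arbitrary graph with uniformly integrable degrees, unknown to the attacker. Each missing edge is added with probability $\delta/n$, for an arbitrarily small constant $\delta>0$. The attacker sees two unlabeled edge samples, taken at constant rates, and has no seeds.

First, we consider the users who have sufficiently many users within a bounded distance in both samples of the dataset. We prove that all but $\epsilon n$ of them can be narrowed down to $O(1)$ candidates, each within $O(1)$ hops of the truth. This covers the large components formed by the dataset's common edges, whatever its clustering or symmetry. Second, if the dataset has few short cycles, an attack identifies exactly as many users as the 2-core of those edges contains, up to $\epsilon n$ errors. Third, we show that the portion of users in the first result is optimal for independent-edge graphs with any limiting degree distribution of finite mean. As $\delta\to0$, it is also optimal for random lifts, and for datasets whose local limit has at most one infinite percolation cluster. The results are asymptotic, and the attacks use exhaustive search.

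**Keywords:** De-anonymization; graph alignment; smoothed analysis; percolation; list recovery

## 1. INTRODUCTION

Social networks, contact traces and other structural data are often released with the names removed. An attacker who holds a second graph on the same people can then try to restore the names by aligning the two graphs. Structure alone has been enough to re-identify users in real networks [2][3].

Ji, Li, Srivatsa and Beyah [1] asked for a theory of this phenomenon that applies to real datasets. They wanted to know the reason for it, the conditions under which it occurs, and the portion of users it affects. To move beyond the Erdős–Rényi (ER) model, they allowed an arbitrary degree sequence. Their sufficient condition for perfect DA requires the sampling probability to exceed $(p_{\max}-p_{\min})/(p_{\max}-p_{\max}p_{\min})$, where $p_{\min}$ and $p_{\max}$ are the extreme edge probabilities. A given dataset has $p_{\max}=1$, so it never meets this condition.

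Much sharper results have appeared since. At constant average degree, partial DA becomes possible exactly when the edges common to the two graphs form a giant component. This is known for ER graphs [7][8], and for Chung–Lu graphs and block models [11]. In all these models, however, almost every edge has probability of order $1/n$. The proofs use this to show that a wrong alignment preserves hardly more than a forest. A general dataset may have triangles, geometry and near-symmetries, and wrong alignments may then preserve a large share of its edges.

We therefore keep the dataset as it is and assume only that an arbitrarily small share of the relationships are chance ties. Our contributions are as follows.

- We give a seedless attack that works on every slightly perturbed dataset with uniformly integrable degrees (Theorem 1). Call a user *exposed* if $K$ users lie within distance $t$ of that user in both samples of the dataset, where $K$ is an explicit constant and $t$ is any constant. The attack places all but $\epsilon n$ exposed users on candidate lists of bounded size. For all but $\epsilon n$ users, every candidate is a bounded number of hops from the truth.

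- For datasets with few short cycles, we turn the lists into exact identifications (Theorem 2). This gives a sufficient condition for $(1-\epsilon)$-perfect DA that depends only on the degree sequence and holds for every such dataset after perturbation.

- We prove matching upper bounds for three families (Theorems 3 and 4). They show that the giant component rule for random graphs is sufficient in general, but not necessary. On the perturbed square torus with sampling probability $p$, the threshold as $\delta\to0$ is $p=1/2$, whereas the common lattice edges percolate only above $p=1/\sqrt2$.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 states the results, and Section 5 describes the attack. Sections 6 and 7 discuss implications and open problems. The proofs are in the appendices.

## 2. RELATED WORK

### 2.1 DA of Random Graphs

Pedarsani and Grossglauser [4] introduced the sampling model for ER graphs. Its exact recovery threshold was found in [5][6]. At constant degree, Ganassali, Massoulié and Lelarge [7] proved that partial recovery is impossible when the intersection graph is subcritical, and Ding and Du [8] proved that it is possible when that graph is supercritical. Du [9] placed the optimal number of correct matches between the sizes of the 2-core and the giant component.

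Rácz and Sridhar [10] treated inhomogeneous graphs with polynomially small edge probabilities. The closest result to ours is due to Vassaux [11]. For any model, he bounds the attainable overlap from below by the number of vertices whose balanced load in the intersection graph exceeds the *self-overlap* of the union graph. He obtains sharp thresholds for models in which the numbers $np_{i,j}$ are uniformly integrable, a condition that excludes a linear number of deterministic edges. Our guarantee needs no bound on the self-overlap.

Seeded attacks have been analyzed for clustered [12] and power-law [13] random graphs. Efficient seedless attacks on sparse ER graphs are known above Otter's threshold [14], and there is evidence of hardness below it [15].

### 2.2 Randomly Perturbed Graphs

Our data model is the standard graph version of smoothed analysis [16][17]. Gaudio, Rácz and Sridhar [18] and Anastos, Kwan and Moore [19] showed that a small perturbation makes graph isomorphism easy. In their problem the two graphs are exact copies of each other, whereas here each may lose most of its edges.

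### 2.3 Remarks

Several of our steps have precedents. Contracting pieces of a fixed graph so that the random edges produce expansion follows [20], and [19] also builds on a 3-core of the random edges. Producing a short list and then filtering it with fresh data follows [21]. Extrapolation in the sampling rate by complex analysis appears in population recovery [22], and our induction on a maximal disjoint subfamily is in the style of [23]. Our upper bounds adapt the component-exchange argument of [7].

To our knowledge, the new ingredients are the certificates of Section 5.1, the use of unseen random edges to validate an alignment, and the extrapolation bound of Lemma 5, which is uniform over all graphs.

## 3. SYSTEM MODEL

### 3.1 Data Model

Let $V=\{1,\dots,n\}$ be the users. The *dataset* is a graph $G_0$ on $V$, deterministic or random. Fix $\delta>0$. Given $G_0$, the set $R$ of *random edges* contains each non-edge of $G_0$ independently with probability $\delta/n$. The underlying graph is $G=G_0\cup R$.

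As in [1][4], the anonymized graph $G^a$ and the auxiliary graph $G^u$ keep each edge of $G$ with constant probabilities $p_a,p_u\in(0,1]$, all independently. We write
$$G_0^a=G^a\cap G_0,\qquad G_0^u=G^u\cap G_0,\qquad H_0=G_0^a\cap G_0^u .$$

An event holds *asymptotically almost surely* (a.a.s.) if its probability tends to 1 as $n\to\infty$. Estimates $o(\cdot)$ for random quantities are meant in probability.

A *profile* is a nonincreasing function $\omega$ on $\{0,1,2,\dots\}$ that tends to 0. We assume that $G_0$ is *$\omega$-sparse*: for every fixed $\Delta$, a.a.s.
$$\sum_{x:\ \deg x>\Delta}\deg x\le\omega(\Delta)\,n .$$
This is uniform integrability of the degrees. It allows bounded degrees and power laws with any exponent above 2.

### 3.2 DA Attack

The attacker receives $G^a$ and $G^u$ after independent, uniformly random relabelings, so the labels carry no information. In the analysis we call every vertex by its true name.

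An attack outputs a set $L\subseteq V\times V$ of pairs, each consisting of a vertex of $G^a$ and a vertex of $G^u$. The *list* of $x$ is $L(x)=\{y:(x,y)\in L\}$, and $x$ is *listed* if $x\in L(x)$. The DA schemes of [1] are the case of lists of size one.

## 4. DA QUANTIFICATION

### 4.1 Preliminaries

The *$r$-ball* of a vertex is the subgraph induced by the vertices within distance $r$ of it. The *volume* $\operatorname{vol}(U)$ of a set is the sum of its degrees. Unless stated otherwise, balls, volumes and distances $d_G$ are taken in $G$.

**Definition 1.** A user $x$ is *$(K,t)$-exposed* if at least $K$ users, counting $x$, are within distance $t$ of $x$ in both $G_0^a$ and $G_0^u$.

The paths in the two graphs may be different. Every user in a component of $H_0$ with at least $K$ vertices is $(K,K)$-exposed.

**Lemma 1.** *$G$ is sparse with a profile that depends only on $\omega$ and $\delta$. Moreover, for every profile, every $r$ and every $\eta>0$, there are constants $\eta'>0$ and $S$ such that a graph with that profile a.a.s. has the following properties.*

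*(a) For every set $U$ of at most $\eta'n$ vertices, the set of vertices within distance $r$ of $U$ has size and volume at most $\eta n$.*

*(b) All but $\eta n$ vertices have at most $S$ vertices in their $r$-ball.*

In particular, only $o(n^2)$ pairs are within any fixed distance. We let $d\ge1$ be a constant such that $\operatorname{vol}(V)\le dn$ a.a.s. The proof is in Appendix A.

### 4.2 List DA Quantification

Our main result is the following.

**Theorem 1.** *Fix $p_a,p_u\in(0,1]$, $\delta>0$, $\epsilon\in(0,1)$, a profile $\omega$ and an integer $t\ge1$. Let*
$$K=\left\lceil\frac{900\ln(17/\epsilon)}{\epsilon\,\delta\,p_ap_u}\right\rceil .$$
*There are constants $\ell,r$ and an attack, depending only on these parameters, such that for every $\omega$-sparse dataset $G_0$ the output $L$ a.a.s. satisfies the following.*

*(i) Every list has at most $\ell$ entries.*

*(ii) All but $\epsilon n$ of the $(K,t)$-exposed users are listed.*

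*(iii) For all but $\epsilon n$ users $x$, every $y\in L(x)$ has $d_G(x,y)\le r$.*

The proof is in Appendices B and C. Guessing uniformly within each list identifies at least a $1/\ell$ share of the listed users, up to $o(n)$. Hence *partial DA is possible whenever $H_0$ has a giant component, for every sparse dataset and every $\delta>0$.*

Neither assumption can be removed. If $\delta=0$ and $G_0$ is vertex-transitive, every vertex of $G^u$ is equally likely to be the partner of a given user. If $G_0$ is a star, which has bounded average degree but no profile, then linearly many exposed leaves are interchangeable.

### 4.3 $(1-\epsilon)$-Perfect DA Quantification

Lists are unavoidable in general, because a dataset may contain users with identical neighborhoods. Call $G_0$ *locally tree-like* if, for every fixed $k$, only $o(n)$ users lie on cycles of length at most $k$. The *$j$-core* of a graph is its largest subgraph of minimum degree at least $j$.

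**Theorem 2.** *Fix $p_a,p_u,\delta,\epsilon,\omega$. There is an attack such that, for every $\omega$-sparse locally tree-like $G_0$, its output is a.a.s. a partial injection with at most $\epsilon n$ wrong pairs and at least $n_2-\epsilon n$ correct pairs. Here $n_2$ is the number of vertices in the 2-core of $H_0$.*

**Corollary 1.** *Under the same assumptions, let $d_1,\dots,d_n$ be the degrees of $G_0$. Some attack a.a.s. identifies all users except at most*
$$\epsilon n+\sum_{x\in V}\mathbb E\big(3-\mathrm{Bin}(d_x,p_ap_u)\big)_+ .$$

The proofs are in Appendix D. The evaluation in [1] suggested that the share of low-degree users governs how much of a dataset can be de-anonymized. Corollary 1 proves one direction of this observation for every perturbed locally tree-like dataset.

### 4.4 The De-anonymizable Portion

Define the *de-anonymizable portion* as
$$\Pi=\sup\ \limsup_{n\to\infty}\ \frac1n\,\mathbb E\,\#\{\text{listed users}\},$$
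where the supremum is over all attacks with lists of bounded size. These attacks may be tailored to the law of $G$. A positive expected fraction of users can be identified exactly if and only if $\Pi>0$.

Suppose that $G_0$ *converges locally* to a random locally finite rooted graph. That is, for every $r$, the $r$-ball of a uniformly random user converges in law to the $r$-ball of the root. Run independent bond percolations on the limit with parameters $p_a$ and $p_u$. Let $C^a$ and $C^u$ be the vertex sets of the two clusters of the root, and put
$$\theta_-=\Pr(|C^a\cap C^u|=\infty),\qquad \theta_+=\Pr(|C^a|=|C^u|=\infty).$$

A *random $N$-lift* of a finite graph $Q$ replaces each vertex by a fiber of $N$ users, and each edge by an independent uniform perfect matching between the two fibers.

**Theorem 3.** *Let $G_0$ be $\omega$-sparse and locally convergent.*

*(i) $\Pi\ge\theta_-$ for every $\delta>0$, and $\limsup_{\delta\to0}\Pi\le\theta_+$.*

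*(ii) If each of the two percolations almost surely has at most one infinite cluster, then $\lim_{\delta\to0}\Pi=\theta_-=\theta_+$.*

*(iii) If $G_0$ is a random $N$-lift of a fixed graph and $N\to\infty$, then $\lim_{\delta\to0}\Pi=\theta_-$.*

Part (ii) applies to lattice tori, since percolation on $\mathbb Z^k$ has at most one infinite cluster [25]. On $\mathbb Z^2$ such a cluster exists exactly when the parameter exceeds $1/2$ [26]. For the square torus, the limit of $\Pi$ is therefore positive exactly when $\min(p_a,p_u)>1/2$.

For lifts of a 3-regular graph, the condition is instead $p_ap_u>1/2$. Taking $p_a=p_u=0.6$ there shows that $\theta_-$ cannot in general be replaced by $\theta_+$.

The independent-edge form of the model in [1] already contains random edges, so it needs no added perturbation.

**Theorem 4.** *Let $d_1,\dots,d_n$ be positive integers with sum $2m$. Suppose that their empirical law and its mean converge to those of a variable $D$ with $\mathbb ED<\infty$. Let $G$ have independent edges with $p_{i,j}=\min\{1,d_id_j/2m\}$. Then*
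$$\Pi=1-\mathbb E\,e^{-Dz},$$
*where $z$ is the largest solution of $z=p_ap_u\,\mathbb E[D(1-e^{-Dz})]/\mathbb ED$.*

The resulting threshold $p_ap_u\,\mathbb ED^2>\mathbb ED$ agrees with [11]. The proofs are in Appendix E. They also show that the upper bounds in Theorems 3 and 4 hold for lists of any size $o(n)$.

## 5. THE ATTACK

Put $\epsilon_0=\epsilon/6$ and $\alpha=\min\{1/4,\ \epsilon_0/(4Kt)\}$. The attack *holds out* each edge of $G^a$ and each edge of $G^u$ independently with probability $\alpha$. The remaining graphs $A\subseteq G^a$ and $B\subseteq G^u$ are used to generate candidates. The held-out edges are used only to validate them. The other constants are fixed in the appendices.

### 5.1 Candidate Generation

The attacker cannot recognize the random edges. However, each one takes about $\log n$ bits to describe, so a few guessed landmarks cannot explain many of them incorrectly. The attack searches for edge sets that behave in this way.

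Let $A_\Delta$ and $B_\Delta$ be obtained from $A$ and $B$ by deleting their vertices of degree above $\Delta$. A *landmark set* $Z$ is a partial injection from the vertices of $A$ to those of $B$, with at most $\zeta n$ pairs.

A *$Z$-witness* of an edge $e=xx'$ of $A_\Delta$ consists of:

- two pairs $(a,b),(a',b')\in Z$;
- walks of length at most $T$ in $A_\Delta-e$, from $a$ to $x$ and from $a'$ to $x'$;
- a *return walk* of length at most $2T+1$ in $B_\Delta$, from $b$ to $b'$.

A *certificate* $(Z,F,\chi)$ consists of a landmark set $Z$, a set $F\subseteq E(A_\Delta)$ and an injection $\chi:F\to E(B_\Delta)$ with two properties.

**(C1)** Every $e\in F$ has a $Z$-witness whose return walk contains $\chi(e)$.

**(C2)** For every landmark set $Z'$, at most $22T\zeta n$ edges $e\in F$ have a $Z'$-witness whose return walk avoids $\chi(e)$.

Suppose that certificates $(Z_j,F_j,\chi_j)$ have already been chosen. An edge $e\in F$ is *old* for $(Z,F,\chi)$ if, for some $j$, we have $e\in F_j$ and the edges $\chi(e)$ and $\chi_j(e)$ lie on a common walk of length at most $2T+1$ in $B_\Delta$. Otherwise $e$ is *new*.

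> **Algorithm 1: Candidate generation**
>
> 1. While some certificate has at least $\gamma n$ new edges, choose one. Stop after at most $\nu$ rounds.
> 2. Output the set $L_0$ of pairs $(x,y)$ such that, for some chosen certificate $j$ and some $e\in F_j$, the vertex $x$ is within distance $4t$ of $e$ in $A_\Delta$, and $y$ is within distance $2T+1+4t$ of $\chi_j(e)$ in $B_\Delta$.

**Proposition 1.** *Every vertex on either side lies in at most $\ell=\nu(\Delta+1)^{2T+8t+3}$ pairs of $L_0$. Moreover, there is a random set $U$ of users with the following properties.*

*(a) A.a.s., $U$ contains all but $5\epsilon_0n$ exposed users, and $(x,x)\in L_0$ for all $x\in U$.*

*(b) For every fixed $h$, a.a.s. there is $U_h\subseteq U$ with $|U_h|\le2^{1-h}n$ such that every $x\in U$ has some $z\in U_h$ within distance $(2h+1)(4t+1)$ in both $A$ and $B$.*

### 5.2 Candidate Validation

Near-symmetries of the dataset may put distant users on a list. To remove them, we use a coarse analogue of the DA error of [1]. For $M\subseteq L_0$, let
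$$\Psi_r(M)=\#\big\{((x,y),(x',y'))\in M^2:\ xx'\in E(G),\ d_G(y,y')>r\big\}.$$

If nearly all pairs of $M$ are well within distance $r/2$, this count is small. If many are farther apart than $r$, the random edges missing from both $A$ and $B$ make it large. Although $\Psi_r$ depends on the unknown graph $G$, Lemma 6 constructs an estimator $\widehat\Psi_r$ from the held-out edges.

> **Algorithm 2: Candidate validation**
>
> 1. For each $j\le I$ and each $Z\subseteq L_0$ with $|Z|\le2^{1-h_j}n$, form
> $$M_j(Z)=\{(x,y)\in L_0:\ d_A(x,a)\le\rho_j\text{ and }d_B(y,b)\le\rho_j\text{ for some }(a,b)\in Z\}.$$
> Accept it if $\widehat\Psi_{2r_j+1}(M_j(Z))\le2\tau n$.
> 2. Start with $L=\emptyset$. While some accepted set has at least $\epsilon_0n$ pairs outside $L$, add it to $L$. Output $L$.

## 6. IMPLICATIONS AND DISCUSSION

**DA needs very little randomness.** The earlier thresholds left open whether DA at low density depends on the whole graph being random. Theorem 1 shows that an arbitrarily small density of chance ties is enough, provided that the two samples share some connectivity. These ties belong to the underlying relationships. They are different from noise that a publisher adds to $G^a$ alone.

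**Risk can be bounded from the dataset itself.** An owner can count exposed users by sampling the dataset twice and running breadth-first searches, without fitting a graph model. The resulting bound is asymptotic. Our constants $\ell$ and $r$ are very large, so the count indicates risk but does not certify it at a given size.

**The effect of density control depends on geometry.** Ji et al. suggested sampling edges before release. In Theorem 4, it suffices to make the product $p_ap_u$ subcritical. In Theorem 3(ii), the publisher of a lattice-like dataset must make the released sample itself stop percolating, as soon as the auxiliary sample percolates.

## 7. CONCLUSION AND FUTURE WORK

We proved a percolation lower bound on the de-anonymizable portion of any slightly perturbed dataset with uniformly integrable degrees. We showed that it is attained in three families, and we obtained exact identifications for locally tree-like datasets.

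Three questions remain. (i) For a general dataset, where does the limit of $\Pi$ lie between $\theta_-$ and $\theta_+$? (ii) How fast may $\delta$ tend to 0 with $n$, and how short can the lists be? (iii) Which datasets admit a polynomial-time attack with the same guarantee? In view of [15], we do not expect that all of them do.

# APPENDIX

## A. PROOF OF LEMMA 1

The graph $R$ is contained in an ER graph with edge probability $\delta/n$. Thus a.a.s. $\sum_x\deg_R(x)^2\le(\delta^2+\delta+1)n$. Since $\deg_G\le2\max(\deg_{G_0},\deg_R)$, the graph $G$ has the profile
$$2\omega(\lfloor\Delta/2\rfloor)+\frac{4(\delta^2+\delta+1)}{\Delta+1}.$$

Now consider any graph with a profile $\omega$. For fixed $\Delta$, a.a.s. every set $U$ satisfies $\operatorname{vol}(U)\le\Delta|U|+\omega(\Delta)n$. So $\operatorname{vol}(U)/n$ is as small as we wish once $|U|/n$ is small enough. At most $|U|+\operatorname{vol}(U)$ vertices are within distance 1 of $U$, and iterating gives (a).

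For (b), take $\Delta\ge\omega(0)/\eta'$ and apply (a) to the set of vertices of degree above $\Delta$. A vertex farther than $r$ from this set has at most $(\Delta+1)^r$ vertices in its $r$-ball. ∎

## B. PROOF OF PROPOSITION 1

The bound $\ell$ follows from the degree bound in $A_\Delta$ and $B_\Delta$ and the injectivity of each $\chi_j$.

Set $g=4t+1$, $\gamma=\epsilon_0/(4K)$ and $\nu=\lceil2d/\gamma\rceil$. Choose $h_0$ so large that
$$\zeta=2^{1-h_0}\quad\text{and}\quad T=(4h_0+2)g\quad\text{satisfy}\quad22T\zeta\le\frac{\gamma}{2\nu}.$$
By Lemma 1(a), we can then choose $\Delta$ so that a.a.s. at most $\gamma n$ users are within distance $T+1$ of a vertex of $G$-degree above $\Delta$.

Let $W$ be the set of users who satisfy Definition 1 with $A\cap G_0$ and $B\cap G_0$ in place of $G_0^a$ and $G_0^u$. The exposure of a user is shown by paths with at most $2Kt$ edges in total. Holding out destroys it with probability at most $2Kt\alpha\le\epsilon_0/2$. Given the samples, these events are independent for users at distance above $2t$. By Lemma 1 and Chebyshev's inequality, a.a.s. $W$ contains all but $\epsilon_0n$ exposed users.

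If $|W|<\epsilon_0n$, take $U=\emptyset$. From now on, assume $|W|\ge\epsilon_0n$.

### B.1 Cells

**Lemma 2.** *There is a graph $J$ whose vertices are disjoint sets of fewer than $2K$ users, called cells, such that a.a.s. the following hold.*

*(i) Any two users of a cell are within distance $4t$ in both $A\cap G_0$ and $B\cap G_0$. Each edge of $J$ is realized by an edge of $R\cap A\cap B$ between its two cells.*

*(ii) $J$ has minimum degree at least 3, and its cells cover all but $2\epsilon_0n$ users of $W$.*

*(iii) For every fixed $h$, the $h$-ball in $J$ of all but $o(n)$ cells is a tree.*

*Proof.* Condition on $G_0$, $A\cap G_0$ and $B\cap G_0$. For $x\in W$, let $N(x)$ be the set of users within distance $t$ of $x$ in both $A\cap G_0$ and $B\cap G_0$. Take a maximal disjoint family of sets $N(x_i)$. Add each uncovered $x\in W$ to a set $N(x_i)$ that meets $N(x)$.

Each resulting group has at least $K$ users, all within distance $2t$ of $x_i$ in both graphs. Split the groups into cells with sizes in $[K,2K)$. Their number $s$ satisfies $\epsilon_0n/(2K)\le s\le n/K$.

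Pick $K$ representatives in each cell. Call a pair of cells *available* if no edge of $G_0$ joins them. Only $O(n)$ pairs are unavailable. Join an available pair if an edge of $R\cap A\cap B$ joins their representatives.

These events are independent. Each has probability $1-(1-\kappa/n)^{K^2}$, where $\kappa=\delta p_ap_u(1-\alpha)^2\ge\delta p_ap_u/2$. Write this probability as $c/s$. For large $n$,
$$25\ln(e/\epsilon_0)\le\kappa K\epsilon_0/3\le c\le\kappa K .$$

Let $J$ be the 3-core of the resulting graph. Part (i) holds by construction. Part (iii) holds because $J$ is contained in an ER graph of bounded average degree.

For (ii), repeatedly remove cells of degree at most 2. If more than $\epsilon_0s$ are removed, then the first $k=\lceil\epsilon_0s\rceil$ of them touch at most $2k$ edges. A fixed set of $k$ cells touches at least $k(s-1)/2-O(n)\ge ks/3$ available pairs. By Chernoff's bound, it touches at most $2k$ edges with probability at most $e^{-ck/24}$. There are at most $(e/\epsilon_0)^k$ such sets, so a.a.s. none does. The removed cells therefore contain at most $2K\epsilon_0s\le2\epsilon_0n$ users. ∎

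Fix one realizing edge for each edge of $J$. We use two consequences of the lemma.

**Lifting.** A walk of length $k$ in $J$ joins any user of its first cell to any user of its last cell by walks of length at most $(k+1)g$ in both $A$ and $B$. These walks use only edges of $G_0$ and the realizing edges of the given walk.

**Nets.** For fixed $h$, every set $\mathcal U$ of cells of $J$ has a subset of size at most $2^{1-h}n$ that is within $J$-distance $2h$ of every cell of $\mathcal U$. Indeed, take a maximal subset with pairwise distances above $2h$. Its $h$-balls are disjoint, and all but $o(n)$ of them contain at least $2^h$ cells. We call this subset an *$h$-net* of $\mathcal U$.

### B.2 Random Edges Have Few False Witnesses

**Lemma 3.** *A.a.s., for every landmark set $Z$, at most $22T\zeta n$ edges $e\in R$ have a $Z$-witness whose return walk avoids $e$.*

*Proof.* Condition on $G_0$. Suppose that some $Z$ has more such edges, and fix one witness for each. Draw an arc from $e$ to $f$ if $f$ occurs in one of the three walks of the witness of $e$. There are no loops, and every out-degree is at most $4T+1$. The underlying graph thus has an independent set containing at least a fraction $1/(8T+3)\ge1/(11T)$ of its vertices. We obtain a set $Y\subseteq R$ of size $k=\lceil2\zeta n\rceil$ whose witnesses use no edge of $Y$.

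For graphs $A',B'$ on $V$, let $\mathcal Y(A',B')$ be the family of all $k$-sets of pairs that can be produced as follows. Choose one landmark set. Then, $k$ times, choose a walk of length at most $2T+1$ in $B'_\Delta$ between two landmarks, walk at most $T$ steps in $A'_\Delta$ from each of their two partners, and record the pair of endpoints. Our set satisfies $Y\in\mathcal Y(A-Y,B-Y)$.

There are at most $2^nn^{\zeta n}$ landmark sets, and at most $2^{n+k}$ multisets of starting points for the $k$ walks in $B'_\Delta$. Given a starting point, the three walks can be chosen in at most $(\Delta+1)^{4T+1}$ ways. Hence, for all $A',B'$,
$$|\mathcal Y(A',B')|\le n^{\zeta n}e^{O(n)}.$$

For a fixed set $Y$ of $k$ non-edges of $G_0$, the pair $(A-Y,B-Y)$ is independent of $R\cap Y$. It equals $(A,B)$ when $R\cap Y=\emptyset$. Therefore
$$\Pr\big(Y\subseteq R,\ Y\in\mathcal Y(A-Y,B-Y)\big)\le\Big(\frac{\delta/n}{1-\delta/n}\Big)^k\Pr\big(Y\in\mathcal Y(A,B)\big).$$
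Summing over $Y$ bounds the failure probability by $(2\delta/n)^kn^{\zeta n}e^{O(n)}\le n^{-\zeta n}e^{O(n)}$, which tends to 0. ∎

### B.3 Analysis of Algorithm 1

**The loop ends before its cap.** Suppose that $e$ is new for the $i$-th chosen certificate, and that $e\in F_j$ for some $j<i$. By (C1), $e$ has a $Z_i$-witness whose return walk contains $\chi_i(e)$. Since $e$ is new, this walk avoids $\chi_j(e)$. By (C2) for certificate $j$, there are at most $\gamma n/(2\nu)$ such edges.

Thus each $F_i$ contains at least $\gamma n/2$ edges outside all earlier sets $F_j$. Completing $\nu$ rounds would require $\nu\gamma n/2\ge dn$ edges, but $A$ has at most $dn/2$. So when the loop ends, every certificate has fewer than $\gamma n$ new edges.

**The true alignment gives a certificate.** Take an $h_0$-net of all cells of $J$. Pick one user $z$ in each net cell, and let $Z$ consist of the pairs $(z,z)$. Then $|Z|\le\zeta n$.

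Call a cell of $J$ *regular* if its $(2h_0+2)$-ball in $J$ is a tree and no vertex within $G$-distance $T+1$ of it has $G$-degree above $\Delta$. At most $\gamma n+o(n)$ cells are irregular, and they contain at most $\epsilon_0n$ users.

For each regular cell $C$, choose a neighbor $C'$ in $J$. Let $e_C=xx'$ be the realizing edge, with $x\in C$. Follow a non-backtracking path of $2h_0+1$ steps from $C$ whose first step is not to $C'$. Its end is at $J$-distance exactly $2h_0+1$ from $C$. From there we reach the net in at most $2h_0$ steps, so we do not revisit $C$.

This walk has length at most $4h_0+1$ and avoids the edge $CC'$. The same construction works from $C'$. By lifting, each of $x$ and $x'$ is joined to a landmark by walks of length at most $T$ in both $A$ and $B$, and these walks avoid $e_C$. By regularity they lie in $A_\Delta$ and $B_\Delta$. The two walks in $B_\Delta$, joined by $e_C$, form a return walk.

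Let $F$ be the set of edges $e_C$, and let $\chi$ be the identity. We have verified (C1). Since $F\subseteq R$, Lemma 3 gives (C2).

**Conclusion.** Fewer than $\gamma n$ edges of this certificate are new at the end. Each equals $e_C$ for at most two cells, so the cells with a new edge contain at most $4K\gamma n=\epsilon_0n$ users.

Let $\mathcal U$ be the set of regular cells $C$ for which $e_C$ is old, and let $U$ be their union. A user $w$ of such a cell is within distance $4t$ of $e_C$ in both $A_\Delta$ and $B_\Delta$. Since $e_C$ is old, Step 2 puts $(w,w)$ in $L_0$.

Holding out, passing to the 3-core, discarding irregular cells and discarding cells with new edges lose at most $(1+2+1+1)\epsilon_0n$ exposed users. This proves (a). For (b), take one user from each cell of an $h$-net of $\mathcal U$ and apply lifting. ∎

## C. PROOF OF THEOREM 1

We condition throughout on the two relabelings, so that $L_0$ is determined by $(A,B)$. Put
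$$\xi=\epsilon_0^2/\ell,\qquad\tau=\delta\alpha^2\xi^2/20 .$$
Say that $M$ *$r$-misplaces* $x$ if some $y\in M(x)$ has $d_G(x,y)>r$.

### C.1 Misplaced Users Cause Errors

**Lemma 4.** *Fix $r\ge1$. Let $\mathcal M$ be a family of at most $e^{\tau n/2}$ subsets of $L_0$, determined by $(A,B)$. A.a.s., every $M\in\mathcal M$ that $r$-misplaces at least $\xi n$ users has $\Psi_r(M)>3\tau n$.*

*Proof.* Let $G'=G_0\cup A\cup B$, and let $R'=G\setminus G'$ be the set of unseen random edges. Given $(G_0,A,B)$, each non-edge of $G'$ lies in $R'$ independently, with probability between $\delta\alpha^2/n$ and $\delta/n$.

Form a multigraph $G^+$ by adding to $G$ an extra edge $xy$ for each $(x,y)\in L_0$ with $x\ne y$. Degrees grow by at most $2\ell$, so Lemma 1 applies to $G^+$. Call $e\in R'$ *redundant* if its endpoints are within distance $r+2$ in $G^+-e$.

Under our conditioning, the event $e\in R'$ is independent of $G^+-e$. The expected number of redundant edges is therefore at most $\delta/n$ times the expected number of pairs within distance $r+2$ in $G^+$. This is $o(n)$.

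Call an edge of $R'$ *clean* if neither endpoint is within distance $r$ of a redundant edge. By Lemma 1(a), only $o(n)$ edges of $R'$ are not clean.

For $M\in\mathcal M$, let $W_M$ be the set of users $x$ with some $y\in M(x)$ such that $d_{G'}(x,y)>r$. This set is determined by $(G_0,A,B)$ and contains every misplaced user. If $|W_M|\ge\xi n$, the number of edges of $R'$ inside $W_M$ is binomial with mean at least
$$\frac{\delta\alpha^2}{n}\Big(\frac{\xi^2n^2}{2}-O(n)\Big)\ge8\tau n .$$
It is at least $4\tau n$ except with probability $e^{-\tau n}$. By a union bound, a.a.s. this holds for all such $M$ at once.

It remains to show that every clean edge $xx'$ inside $W_M$ contributes to $\Psi_r(M)$. Choose $y\in M(x)$ with $d_{G'}(x,y)>r$, and any $y'\in M(x')$. Suppose that $G$ has a path $P$ of length at most $r$ from $y$ to $y'$.

- If $P$ visits $x$, its segment from $y$ to $x$ contains an edge of $R'$. That edge is redundant because of the extra edge $xy$, and it is within distance $r$ of $x$.
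- If $P$ avoids $x$, then $P$ and the extra edges join $x$ to $x'$ in at most $r+2$ steps without using the edge $xx'$. So $xx'$ is itself redundant.

Both cases contradict cleanness. Hence $d_G(y,y')>r$, and $\Psi_r(M)\ge4\tau n-o(n)$. ∎

### C.2 Estimating the Error

We must detect short paths in $G$ from a sparse sample of its edges. The direct unbiased estimator can be exponentially large in the size of a ball, which is too large when degrees have heavy tails. The next lemma gives a bounded estimator whose bias is small on every graph.

For a finite family $\mathcal P$ of finite sets, let $f_{\mathcal P}(z)$ be the probability that no member of $\mathcal P$ is fully retained when each element is retained independently with probability $z$. This is a polynomial in $z$. Its value at 1 is 1 if $\mathcal P$ is empty, and 0 otherwise.

**Lemma 5.** *For all $r\ge1$, $z_0\in(0,1]$ and $\eta>0$, there are $z_1,\dots,z_k\in(0,z_0]$ and real numbers $c_1,\dots,c_k$ such that*
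$$\Big|\sum_ic_if_{\mathcal P}(z_i)-f_{\mathcal P}(1)\Big|\le\eta$$
*for every finite family $\mathcal P$ whose members have at most $r$ elements.*

*Proof.* The set
$$\Omega=\{z\in\mathbb C:\ (|z|+|1-z|)^j-|z|^j<1\text{ for }1\le j\le r\}$$
is open and contains $(0,1]$. We show that $|f_{\mathcal P}|\le1$ on $\Omega$, by induction on the largest size of a member.

If $\mathcal P$ is empty, then $f_{\mathcal P}=1$. If $\emptyset\in\mathcal P$, then $f_{\mathcal P}=0$. Otherwise, take a maximal disjoint subfamily $P_1,\dots,P_q$, with union $X$. Conditioning on the retained part $Y$ of $X$ gives the polynomial identity
$$f_{\mathcal P}(z)=\sum_{Y\subseteq X}z^{|Y|}(1-z)^{|X|-|Y|}f_{\mathcal P_Y}(z),$$
where $\mathcal P_Y=\{P\setminus X:\ P\in\mathcal P,\ P\cap X\subseteq Y\}$.

Every member of $\mathcal P$ meets $X$, so the induction hypothesis applies to $\mathcal P_Y$. Also, $f_{\mathcal P_Y}=0$ whenever $Y$ contains some $P_i$. Hence, for $z\in\Omega$,
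$$|f_{\mathcal P}(z)|\le\prod_{i=1}^q\Big[(|z|+|1-z|)^{|P_i|}-|z|^{|P_i|}\Big]\le1 .$$

Take an open rectangle $\Omega_0\subseteq\Omega$ containing $[z_0/2,1]$. On the Hilbert space of square-integrable holomorphic functions on $\Omega_0$, point evaluations are continuous. A function in this space that vanishes on $[z_0/2,z_0]$ is zero. So the evaluations at the points of that interval span a dense subspace of the dual.

Some finite combination of them is therefore within $\eta/\sqrt{\operatorname{area}(\Omega_0)}$ in norm of evaluation at 1. Every $f_{\mathcal P}$ has norm at most $\sqrt{\operatorname{area}(\Omega_0)}$, which gives the bound. Since $f_{\mathcal P}$ is real on the real line, we may replace the coefficients by their real parts. ∎

**Lemma 6.** *For every $r\ge1$, there are a constant $c(r)>0$ and a statistic $\widehat\Psi_r$, computable by the attacker, with the following property. For any family $\mathcal M$ of at most $e^{c(r)n}$ subsets of $L_0$ determined by $(A,B)$, a.a.s.*
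$$|\widehat\Psi_r(M)-\Psi_r(M)|\le\tau n\quad\text{for all }M\in\mathcal M .$$

*Proof.* Condition on $(G,A,B)$. Each edge of $G\setminus A$ is a held-out edge of $G^a$ with probability $z_a=p_a\alpha/(1-p_a+p_a\alpha)$. Define $z_u$ in the same way for $G\setminus B$. All these events are independent.

Let $w(xx')$ equal 1 on edges of $A$, $1/z_a$ on held-out edges of $G^a$, and 0 elsewhere. Its mean is $\mathbf 1\{xx'\in E(G)\}$.

Apply Lemma 5 with $z_0=z_u$ and $\eta=\tau/(3d\ell^2)$. Give each held-out edge of $G^u$ an independent uniform mark in $[0,z_u]$. Let $B_i$ consist of $B$ and the held-out edges with mark at most $z_i$. Then $B_i$ contains each edge of $G\setminus B$ independently with probability $z_i$. Define
$$\phi(y,y')=\sum_ic_i\mathbf 1\{d_{B_i}(y,y')>r\},\qquad\widehat\Psi_r(M)=\sum_{(x,y),(x',y')\in M}w(xx')\,\phi(y,y').$$

*Bias.* Let $\mathcal P$ consist of the sets $E(P)\setminus E(B)$, where $P$ ranges over the paths of length at most $r$ from $y$ to $y'$ in $G$. Lemma 5 shows that the mean of $\phi(y,y')$ is within $\eta$ of $\mathbf 1\{d_G(y,y')>r\}$. Only terms with $xx'\in E(G)$ can be nonzero, and there are at most $d\ell^2n$ of them. Since $w$ and $\phi$ are independent, the total bias is at most $\tau n/3$.

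*Heavy terms.* Every term has absolute value at most $\Lambda=z_a^{-1}(1+\sum_i|c_i|)$, a constant that does not depend on $G$. Call a term with $xx'\in E(G)$ *light* if $\deg_Gx\le S$ and the $2r$-ball of $y$ has at most $S$ vertices. Call it *heavy* otherwise.

Each $y$ lies on at most $\ell$ lists. By Lemma 1(b) and then Lemma 1(a), the users $x$ that begin heavy terms have arbitrarily small volume relative to $n$ when $S$ is large. We choose $S$ so that a.a.s. $L_0^2$ contains at most $\tau n/(6\Lambda)$ heavy terms. For every $M$, their sum then differs from its mean by at most $\tau n/3$.

*Light terms.* Their sum is a function of at most $dn$ independent variables, one for each edge of $G$ and each side. A variable on the anonymized side affects at most $2\ell^2$ terms.

A variable on the auxiliary side affects only terms in which $y$ is within distance $r$ of a fixed endpoint of its edge. Such vertices $y$ are within distance $2r$ of each other, so at most $S$ of them occur in light terms. Each occurs as $y$ in at most $\ell^2S$ light terms.

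Thus one variable changes the light sum by at most $4\Lambda\ell^2S^2$. By McDiarmid's inequality, the sum deviates from its mean by more than $\tau n/3$ with probability at most $2e^{-2c(r)n}$, for a constant $c(r)>0$. A union bound over $\mathcal M$ completes the proof. ∎

### C.3 Analysis of Algorithm 2

By Lemma 1(a), choose $I$ so large that a.a.s. every set of at most $\ell n/I$ users has volume at most $\tau n/(2\ell^2)$.

Put $r_1=1$. Given $r_j$, choose $h_j$ so large that a set of size $\ell n$ has at most $\exp(n\min\{\tau/2,\ c(2r_j+1)\})$ subsets of size at most $2^{1-h_j}n$. Then put
$$\rho_j=(2h_j+1)(4t+1),\qquad r_{j+1}=r_j+2\rho_j .$$
Finally, let $r=2r_I+1$. For each $j\le I$, Lemmas 4 and 6 apply with radius $2r_j+1$ to the family of sets $M_j(Z)$.

*Part (i).* This holds because $L\subseteq L_0$.

*Part (iii).* An accepted set has $\Psi_{2r_j+1}\le3\tau n$, so it $r$-misplaces fewer than $\xi n$ users. Step 2 adds at most $\ell/\epsilon_0$ sets. Hence $L$ $r$-misplaces at most $\xi\ell n/\epsilon_0=\epsilon_0n$ users.

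*Part (ii).* The intervals $(r_j,r_{j+1}]$ are disjoint. So for some $j\le I$, at most $\ell n/I$ pairs $(x,y)\in L_0$ have $d_G(x,y)\in(r_j,r_{j+1}]$. Call these pairs *exceptional*.

Take $Z=\{(z,z):z\in U_{h_j}\}$ from Proposition 1, and let $M=M_j(Z)$. Then $(x,x)\in M$ for every $x\in U$. Because the landmarks are correct, every $(x,y)\in M$ has $d_G(x,y)\le2\rho_j\le r_{j+1}$. Thus every non-exceptional pair of $M$ has $d_G(x,y)\le r_j$.

By the triangle inequality, every term counted by $\Psi_{2r_j+1}(M)$ involves an exceptional pair. The choice of $I$ gives $\Psi_{2r_j+1}(M)\le\tau n$, so $M$ is accepted. When Step 2 ends, fewer than $\epsilon_0n$ of its pairs lie outside $L$. In total, at most $6\epsilon_0n=\epsilon n$ exposed users are not listed. ∎

## D. PROOFS OF THEOREM 2 AND COROLLARY 1

First, $G$ is locally tree-like. As in Lemma 4, the expected number of edges of $R$ on cycles of bounded length is $(\delta/n)\,o(n^2)=o(n)$. By Lemma 1(a), for any fixed radius, all but $o(n)$ balls of $G$ are trees.

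**The attack.** Choose $k$ with $2\exp(-\delta p_ap_uk\epsilon/2)\le\epsilon/4$. In a graph of minimum degree at least 2, call a vertex of degree at least 3 a *branch*. Call a vertex *pinned* if it is a branch, or if it lies on a path of length at most $2k$ between two distinct branches whose inner vertices all have degree 2.

Let $\epsilon_1>0$ be a small constant, fixed below. Run the attack of Theorem 1 with $\epsilon_1$ in place of $\epsilon$ and with $t=K$. This gives $L$ and $r$.

A pair $(\Gamma,\sigma)$ is *admissible* if:

- $\Gamma$ is a subgraph of $G^a$ with minimum degree at least 2, possibly empty;
- $\sigma$ is an injective homomorphism from $\Gamma$ to $G^u$;
- $\sigma(x)\in L(x)$ for all but $2\epsilon_1n$ vertices of $\Gamma$.

The attack picks an admissible pair with the most pinned vertices, and outputs $\sigma$ on those vertices.

**Every admissible pair makes few errors.** Let $X$ be the set of $x\in\Gamma$ with $d_G(x,\sigma(x))>r$. By Theorem 1(iii), $|X|\le3\epsilon_1n$.

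Call a directed edge of $\Gamma$ *good* if it begins a non-backtracking walk of length $r+1$ in $\Gamma$ that ends outside $X$. The non-backtracking random walk on directed edges is doubly stochastic. Summed over all starting edges, its probability of ending in $X$ is therefore $\sum_{x\in X}\deg_\Gamma x$. So at most $\operatorname{vol}(X)$ directed edges are not good.

Let $x\notin X$ be a branch whose outgoing edges are all good and whose $(2r+1)$-ball $\mathcal T$ in $G$ is a tree. Three paths of length $r+1$ leave $x$ in different directions and end at vertices $w_1,w_2,w_3\notin X$. Each $\sigma(w_i)$ is within distance $r$ of $w_i$, so it lies in the same component of $\mathcal T-x$ as $w_i$. Hence $x$ is the median of $\sigma(w_1),\sigma(w_2),\sigma(w_3)$ in $\mathcal T$.

The images of the three paths also lie in $\mathcal T$, and they meet only at $\sigma(x)$. So $\sigma(x)$ is the same median, and $\sigma(x)=x$. The set $Y$ of branches moved by $\sigma$ thus satisfies
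$$|Y|\le|X|+\operatorname{vol}(X)+o(n).$$

Now take a pinned vertex of degree 2 whose $4k$-ball is a tree. If both ends of its path are fixed, then the whole path is fixed, by uniqueness of paths in a tree. The number of wrong pairs is therefore at most $|Y|+2k\operatorname{vol}(Y)+o(n)$.

Applying Lemma 1(a) twice, we choose $\epsilon_1$ so that this is at most $\epsilon n/2$. The radius $r$ affects only the $o(n)$ terms, so the choice is not circular.

**Some admissible pair has many pinned vertices.** Let $\Gamma_0$ be the 2-core of $H_0$. We may assume $n_2\ge\epsilon n$. Let $\Gamma$ consist of $\Gamma_0$ and all edges of $R\cap G^a\cap G^u$ between its vertices. A vertex of $\Gamma_0$ whose $K$-ball is a tree begins a path of length $K$ in $H_0$, so it is exposed. By Theorem 1(ii), $(\Gamma,\mathrm{id})$ is a.a.s. admissible.

Condition on $G_0$ and $H_0$. All but $o(n)$ vertices $x$ of $\Gamma_0$ are the midpoint of a path of length $2k$ in $\Gamma_0$. If an added edge touches each half of this path away from $x$, then $x$ is pinned.

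By sparsity, the maximum degree of $G_0$ is $o(n)$. Each half therefore touches at least $k\epsilon n/2$ pairs that can be added, each independently with probability $\delta p_ap_u/n$. By the choice of $k$, the expected number of unpinned vertices is at most $\epsilon n/4+o(n)$.

One added edge changes this number by $O(k)$, so its variance is $O(n)$ by the Efron–Stein inequality. Thus a.a.s. $\Gamma$ has at least $n_2-\epsilon n/2$ pinned vertices. The output has at least as many pairs, and at most $\epsilon n/2$ of them are wrong. This proves Theorem 2. ∎

For Corollary 1, obtain the 2-core by repeatedly removing vertices of degree at most 1. The $n-n_2$ removed vertices touch at most $n-n_2$ edges, so their degrees in $H_0$ sum to at most $2(n-n_2)$. Hence
$$n-n_2\le\sum_x\big(3-\deg_{H_0}x\big)_+ .$$
Given $G_0$, this sum is within $o(n)$ of its mean by McDiarmid's inequality. Now apply Theorem 2 with $\epsilon/2$. ∎

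## E. PROOFS OF THEOREMS 3 AND 4

In the upper bounds, lists have size at most $\ell$, where $1\le\ell=o(n)$.

### E.1 Theorem 3(i) and (ii)

The expected fraction of $(K,t)$-exposed users converges to the probability that the root of the limit is $(K,t)$-exposed. As $t\to\infty$, this probability increases to $\Pr(|C^a\cap C^u|\ge K)\ge\theta_-$. Theorem 1 gives $\Pi\ge\theta_--\epsilon$ for every $\epsilon$.

For the upper bound, fix $k$ and condition on $(G^a,G^u)$. Group the users whose component in $G^a$ has at most $k$ vertices by the isomorphism type of that rooted component. Any two users of a group are related by an automorphism of $G^a$. Because of the random relabeling, their lists have the same law. So the expected number of listed users in a group is at most $\ell$.

Form the corresponding groups in $G^u$. All members of such a group are equally likely to lie on any given list, so the same bound holds. The number of groups depends only on $k$.

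A component of $G_0^a$ or $G_0^u$ with at most $k$ vertices touches $R$ with probability at most $\delta k$. Hence
$$\Pi\le\Pr(|C^a|>k,\ |C^u|>k)+\delta k .$$
Letting $\delta\to0$ and then $k\to\infty$ proves (i).

For (ii), let $X$ be the set of vertices of the limit that lie in an infinite cluster of both percolations. A local limit with independent edge marks satisfies the mass transport principle [24]: under any isomorphism-invariant rule, the root sends and receives the same expected mass.

Whenever $X$ is finite and nonempty, let every vertex split one unit of mass equally among its members. The graph is then infinite, so these members receive infinite mass. Thus $X$ is almost surely infinite when it contains the root. Under uniqueness, $X=C^a\cap C^u$ on that event. Hence $\theta_-=\theta_+$. ∎

### E.2 Exchanging Small Components

We use two standard facts. A random lift converges locally to the universal cover of $Q$, rooted over a uniformly random vertex. The graph of Theorem 4 converges locally in probability to a mixed Poisson branching process, and its average degree converges to $\mathbb ED$ [27]. In that process the root has $\mathrm{Poisson}(D)$ children, and later vertices use the size-biased law of $D$. In both models, $G$ is thus sparse and locally tree-like.

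**Lemma 7.** *In the models of Theorem 3(iii) and Theorem 4, fix $k$. The expected number of listed users whose component in $H=G^a\cap G^u$ has at most $k$ vertices is $o(n)$.*

*Proof.* The *color* of a user $x$ is its fiber in the first model and $d_x$ in the second. The *type* of $x$ is the isomorphism class of its rooted, colored component in $H$. For lifts, the type also records, at each vertex of the component, the edges of $Q$ whose lift at that vertex lies in $G^u\setminus G^a$.

Let $x,x'$ have distinct components $C,C'$ of size at most $k$. Call them *partners* if:

- they have the same type;
- every edge of $G$ inside $C\cup C'$ belongs to $H$;
- no outside vertex has two $G$-neighbors in $C\cup C'$.

For partners, let $\psi$ be the involution that exchanges $C$ and $C'$ along a type isomorphism taking $x$ to $x'$, and fixes all other users. Choose the isomorphism by a fixed rule that depends only on the two rooted components and their type data. Replace every edge $e\in G^u\setminus G^a$ by $\psi(e)$, and keep all other edges of $G$.

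The partner conditions ensure that no edges collide, and equality of types ensures that a lift remains a lift. The new outcome has the same probability as the old one. The graphs $G^a$ and $H$ are unchanged, $x$ and $x'$ remain partners, and $G^u$ becomes $\psi(G^u)$. So the operation is a measure-preserving involution on the event that $x,x'$ are partners. Since the labels are random,
$$\Pr(x\in L(x);\ x,x'\text{ are partners})=\Pr(x'\in L(x);\ x,x'\text{ are partners}).$$

Summing over $x'$, the right side totals at most $\ell$. Put $q=\sqrt{\ell n}$. Then the expected number of listed users with at least $q$ partners is at most $\ell n/q=o(n)$.

Now fix $\eta>0$. By Lemma 1, there is $S$ such that a.a.s. all but $\eta n$ users have a $2k$-ball that is a tree, has at most $S$ vertices, and uses colors from a fixed finite set. Those among them with components of size at most $k$ have boundedly many types. Two of them with the same type and at distance above $2k$ are partners. Hence only $O(q+S)=o(n)$ of them have fewer than $q$ partners. Letting $\eta\to0$ proves the lemma. ∎

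### E.3 Theorem 3(iii) and Theorem 4

On a tree, $C^a\cap C^u$ is the cluster of the root formed by the common edges. For lifts, Lemma 7 therefore gives
$$\Pi\le\Pr(|C^a\cap C^u|>k)+\delta k .$$
Letting $\delta\to0$ and then $k\to\infty$, and using part (i), proves Theorem 3(iii).

For Theorem 4, let $\theta(q)$ be the survival probability of the limiting branching process when each edge is kept with probability $q$. The generating-function equation for extinction gives $\theta(q)=1-\mathbb Ee^{-Dz}$, where $z$ is the largest solution of $z=q\,\mathbb E[D(1-e^{-Dz})]/\mathbb ED$. The function $z\mapsto\mathbb E[D(1-e^{-Dz})]/z$ is continuous and strictly decreasing, so $\theta$ is continuous. Lemma 7 and local convergence give $\Pi\le\theta(p_ap_u)$.

For the lower bound, note that $p_{i,j}\ge1/(2m)\ge\delta_0/n$ for some constant $\delta_0>0$. For $\delta<\delta_0$, we can write $G=G_0\cup R$ as in Section 3.1, where $G_0$ has independent edges with probabilities
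$$\frac{p_{i,j}-\delta/n}{1-\delta/n}\ge\Big(1-\frac\delta{\delta_0}\Big)p_{i,j}.$$
As a subgraph of $G$, the graph $G_0$ is sparse. For every $K$, the expected fraction of users in components of $H_0$ with at least $K$ vertices is at least $\theta((1-\delta/\delta_0)p_ap_u)-o(1)$. These users are $(K,K)$-exposed, so Theorem 1 gives $\Pi\ge\theta((1-\delta/\delta_0)p_ap_u)$. The law of $G$ does not depend on $\delta$, and letting $\delta\to0$ completes the proof. ∎
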